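\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\title{\Large THE WORST-CASE SIZE OF COMPACT\\[4pt]
REPRESENTATIONS OF BLOCK-KRYLOV SUBSPACES}
\author{Claude}
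\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block-Krylov subspaces of the usual first-order formulation of an
$l$-th-order system lie in $l$ copies of one small subspace.
Freund proved this for a class of structured matrices, and compact Krylov
methods rest on bounds of the same kind.
This paper studies the dimension of that subspace for an arbitrary matrix
with $l\times l$ square blocks, $l\geq 2$.
The dimension after $k$ block steps is maximized over all starting blocks
of $m$ vectors in the invariant subspace generated by a given such block.
An exact formula for this maximum is proved for all but at most $lm-2$
values of $k$.
Provided that the dimension eventually exceeds an explicit threshold,
growth by one dimension per Krylov vector is characterized, with the exact
additive constant, in terms of a polynomial curve.
Freund's theorem is recovered from curves of degree less than $l$.
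For large blocks, every higher degree yields matrices outside his class.
\end{abstract}

\noindent{\small\emph{AMS subject classification:}
65F15, 15A03, 15A22, 93B11.}

\section{Introduction.}

Krylov-subspace methods for higher-order linear dynamical systems and for
polynomial eigenvalue problems usually work with a first-order formulation.
If the original problem has order $l$ and state-space dimension $n_0$, then
each Krylov vector consists of $l$ blocks of length $n_0$.
Storing all these blocks is expensive, and it is often unnecessary.
Freund~\cite{Fre05} considered matrices
\begin{equation}\label{class}
\Mc=(c\otimes I_{n_0})\,M+\Sigma\otimes I_{n_0},\qquad
c\in\C^l,\quad \Sigma\in\C^{l\times l},\quad M\in\C^{n_0\times ln_0},
\end{equation}
and starting blocks $\Rc=c\otimes R$, where no entry of $c$ is zero.
He proved that every basis matrix of the block-Krylov subspaces factors as
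\begin{equation}\label{rep}
\Vc=\Mat{W\,U^{(1)}\\ \vdots\\ W\,U^{(l)}}
\end{equation}
with nonsingular upper triangular matrices $U^{(i)}$.
Thus each Krylov vector costs one vector of length $n_0$ instead of $l$.

Related results for second-order systems are given
in~\cite{BaiS05,LiB05,Mee08}.
Factorizations~\eqref{rep} also underlie the two-level orthogonal Arnoldi
procedure~\cite{KreR14,LuSB16,MeeP17} and the compact rational Krylov (CORK)
method~\cite{VanMM15}.
For CORK, it is shown in~\cite[Theorems 4.4 and 4.5]{VanMM15} that $k$
rational Krylov vectors require at most $k+l-1$ columns in $W$, for any
starting vector.
Extensions to bordered pencils and to two-sided methods can be found
in~\cite{DopG17,LieMT18}.
All these results start from a prescribed Kronecker structure and derive an
upper bound.
We are not aware of an earlier converse, or of a formula that applies to
unstructured matrices.

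The aim of this paper is to supply both.
For an arbitrary matrix $\Mc$ and a block $\Rc$ of $m$ vectors, let $d_k$ be
the number of columns of $W$ needed after $k$ block steps, in the worst case
over all blocks of $m$ vectors from the invariant subspace generated
by $\Rc$.
We extend~\eqref{rep} to a family of structures, each of which gives a
linear upper bound for $d_k$.
Our main result is that the best of these bounds equals $d_k$, except for at
most $lm-2$ values of $k$.
We then characterize the pairs with $d_k\leq mk+\beta$, assuming that $d_k$
eventually exceeds a threshold that depends only on $m$ and $\beta$.
Under a similar size assumption, the bound $k+l-1$ holds for all starting
vectors precisely when $\Mc$ has the form~\eqref{class}.
On the other hand, for each $D\geq l$ and $n_0\geq 2D$, there are matrices
not of that form whose best bound of slope one is $k+D$.

The proofs use Forney's minimal bases~\cite{For75} and a lemma of
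Flanders~\cite{Fla62}; see also~\cite{Seg13}.
The number $d_k$ is the largest rank in a linear space of matrices, and our
upper bounds come from zero blocks common to that space.
In general, the best bound of this kind is only guaranteed to be within a
factor of two of the rank~\cite{ForR04}.
It is exact for spaces spanned by matrices of rank one~\cite{Lov89}, but our
spaces need not be of that kind.
The argument that we use instead, which derives global structure from two
equal increments, is similar in spirit to Gotzmann's persistence
theorem~\cite{Got78}.

Section~\ref{sec-krylov} defines basis matrices and the numbers $d_k$.
The main results are stated in Section~\ref{sec-main} and proved in
Section~\ref{sec-proofs}.
Section~\ref{sec-old} recovers the two theorems of~\cite{Fre05}, and
Section~\ref{sec-new} describes first-order formulations that they do not
cover.
Section~\ref{sec-end} contains concluding remarks.
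Two appendices give examples that explain our hypotheses.

We use the following notation.
We always have $l\geq2$ and $N=ln_0$, and the \emph{blocks} of a vector in
$\C^N=\C^l\otimes\C^{n_0}$ are its $l$ consecutive subvectors of
length $n_0$.
For a subspace $Z\subseteq\C^{n_0}$, the vectors with all blocks in $Z$ form
the subspace $\C^l\otimes Z$.
Unit vectors are denoted by $e_i$, polynomials by $\C[z]$, and rational
functions by $\C(z)$.
The degree of a polynomial matrix is the largest degree of its entries.
A property is \emph{generic} if it holds outside a proper algebraic subset.

\section{Block-Krylov subspaces.}\label{sec-krylov}

In this section, we fix the terminology.
The matrices $\Mc\in\C^{N\times N}$ and $\Rc\in\C^{N\times m}$ are arbitrary.

\subsection{Basis matrices.}

Let $X=\Mat{x_1&\cdots&x_m}\in\C^{N\times m}$.
Exact or inexact deflation in the sense of~\cite{AliBFH00,Fre05} removes
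columns from $\Mat{X&\Mc X&\Mc^2X&\cdots}$, and together with $\Mc^ux_s$ it
removes all $\Mc^wx_s$, $w>u$.
What remains is a matrix $\Vc_0$ with the $N_0=k_1+\cdots+k_m$ columns
\begin{equation}\label{cols}
\Mc^ux_s,\qquad 0\leq u<k_s,\quad s=1,\ldots,m,
\end{equation}
in their original order.
A \emph{basis matrix} for $\Mc$ and $X$ is a product $\Vc=\Vc_0\,\Uc$, where
$\Uc$ is nonsingular and upper triangular.
Our results hold for any integers $k_s\geq0$, even if the
columns~\eqref{cols} are linearly dependent.

\subsection{The span of the blocks.}

Let $S_k(X)\subseteq\C^{n_0}$ be the span of all blocks of all columns of
\begin{equation}\label{kry}
\Mat{X&\Mc X&\cdots&\Mc^{k-1}X},
\end{equation}
and let $S_0(X)=\{0\}$.
The matrix~\eqref{kry} has a factorization~\eqref{rep}, with unrestricted
$U^{(i)}$, if, and only if, the range of $W$ contains $S_k(X)$.
Hence $\dim S_k(X)$ is the least possible number of columns of $W$.

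Let $\Ic(X)$ be the smallest $\Mc$-invariant subspace that contains the
columns of $X$.
We set $\Ic:=\Ic(\Rc)$, and we denote by $\Xc$ the space of all $N\times m$
matrices with columns in $\Ic$.
The quantities studied in this paper are
\[
d_k:=\max_{X\in\Xc}\dim S_k(X),\qquad \delta_k:=d_k-d_{k-1},\qquad
d_\infty:=\dim S_N(\Rc).
\]
Clearly, $d_0=0$, $d_1\leq lm$, $\delta_k\geq0$, and $d_k=d_\infty$ for
$k\geq N$.

The space $\Xc$ contains $q(\Mc)\Rc$ for every rational function $q$ without
poles in the spectrum of $\Mc$.
Thus $d_k$ also covers restarts and rational Krylov subspaces.
If $\Ic=\C^N$, then the maximum is over all starting blocks, and
$d_\infty=n_0$.
Appendix~A shows that our converse results fail if $d_k$ is replaced by
$\dim S_k(\Rc)$.

\section{Main results.}\label{sec-main}

This section introduces the family of structures and states four theorems.
Their proofs are deferred to Section~\ref{sec-proofs}.

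\subsection{A general representation.}

Let $\rho,D,\tau\geq0$ be integers.
We say that $(\Mc,\Rc)$ is of \emph{type} $(\rho,D,\tau)$ if there exist
nonzero polynomial vectors
\[
\phi_p(z)=\sum_{u=0}^{D_p}\phi_{pu}z^u\in\C[z]^l,\qquad
\deg\phi_p=D_p,\quad p=1,\ldots,\rho,
\]
with $D_1+\cdots+D_\rho=D$, matrices $F_p\in\C^{n_0\times N}$, and a subspace
$Z\subseteq\C^{n_0}$ of dimension $\tau$ such that
\begin{equation}\label{type}
v-\sum_{p=1}^{\rho}\sum_{u=0}^{D_p}\phi_{pu}\otimes F_p\Mc^uv
\ \in\ \C^l\otimes Z\qquad\text{for all } v\in\Ic.
\end{equation}
A pair has many types.
For example, every pair is of the types $(l,0,0)$ and $(0,0,d_\infty)$.

Condition~\eqref{type} says that, modulo $Z$, the blocks of a solution of
$v'=\Mc v$ in $\Ic$ are fixed scalar combinations of the derivatives of the
$\rho$ functions $F_pv$.
It is a block version of the image representations of systems
theory~\cite{PolW98}.
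If $\Mc$ is diagonalizable on $\Ic$, then suitable $F_p$ exist if, and only
if, every eigenvector $v\in\Ic$, with eigenvalue $\lambda$, satisfies
\begin{equation}\label{eig}
v\in\sum_{p=1}^\rho\phi_p(\lambda)\otimes y_p+\C^l\otimes Z
\qquad\text{for some } y_1,\ldots,y_\rho\in\C^{n_0}.
\end{equation}
To see this, identify $y_p$ with $F_pv$ on a basis of eigenvectors.

\begin{theorem}\label{thm1}
Let $(\Mc,\Rc)$ be of type $(\rho,D,\tau)$, and set $\beta:=mD+\tau$.
For every $X\in\Xc$, every basis matrix $\Vc\in\C^{N\times N_0}$ for $\Mc$
and $X$ has the form~\eqref{rep}, where $W$ has $\rho N_0+\beta$ columns and
the $n$-th column of each $U^{(i)}$ vanishes below row $\rho n+\beta$.
In particular,
\begin{equation}\label{upper}
d_k\leq m(\rho k+D)+\tau\qquad\text{for all } k.
\end{equation}
If $\rho=1$, $\tau=0$, and $F_1\Mc^uX=0$ for $0\leq u<D$, then $W$ can be
taken with $N_0$ columns and the $U^{(i)}$ upper triangular, with $U^{(i)}$
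nonsingular whenever the $i$-th entry of $\phi_{1D}$ is nonzero.
\end{theorem}

The last assertion contains Freund's theorem; see Section~\ref{sec-old}.

\subsection{The exact dimension.}

The central result of the paper is the following converse
of~\eqref{upper}.

\begin{theorem}\label{thm2}
Let $\Mc\in\C^{N\times N}$ and $\Rc\in\C^{N\times m}$ be arbitrary.
\begin{enumerate}
\item[\rm(a)] The increments satisfy $\delta_1\geq\delta_2\geq\cdots$.
\item[\rm(b)] If $\delta_j=\delta_{j+1}$ for some $j\geq1$, then
$\rho:=\delta_j/m$ is an integer, and $(\Mc,\Rc)$ is of a type
$(\rho,D,\tau)$ with
\[
d_k=m(\rho k+D)+\tau\qquad\text{for } k=j-1,\,j,\,j+1.
\]
\item[\rm(c)] For all $k\geq1$, with at most $lm-2$ exceptions,
\begin{equation}\label{minmax}
d_k=\min\bigl\{\,m(\rho k+D)+\tau\ :\
(\Mc,\Rc)\text{ is of type }(\rho,D,\tau)\,\bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}

In other words, whenever three consecutive values of $d_k$ lie on a line,
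that line is one of the bounds of Theorem~\ref{thm1}, with the same slope and
the same intercept.
No assumption on $n_0$ or on the Jordan form of $\Mc$ is needed.
For $l=2$ and $m=1$, formula~\eqref{minmax} holds for every $k\geq1$.
For $l=3$ and $m=1$, the one permitted exception can occur; see Appendix~B.

\subsection{One dimension per Krylov vector.}

We now turn to the growth rate that appears in~\cite{Fre05,VanMM15}.

\begin{theorem}\label{thm3}
Let $\beta\geq0$ be an integer, and assume that
\begin{equation}\label{thr}
d_\infty>(m+1)\beta+\tfrac12m(m+1).
\end{equation}
Then the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $d_k\leq mk+\beta$ for all $k$.
\item[\rm(ii)] $d_k\leq mk+\beta$ for the single value $k=\beta+1$.
\item[\rm(iii)] $(\Mc,\Rc)$ is of a type $(1,D,\tau)$ with
$mD+\tau\leq\beta$.
\end{enumerate}
\end{theorem}

For diagonalizable $\Mc$, statement (iii) means that, modulo $Z$, the
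eigenvectors in $\Ic$ are Kronecker products $\phi(\lambda)\otimes y$ whose
first factors lie on one polynomial curve.
For $m=1$, assumption~\eqref{thr} reads $d_\infty\geq2\beta+2$, and
Appendix~A shows that it cannot be weakened to $d_\infty\geq2\beta+1$.

If $\Mc$ is derogatory, then no single vector generates $\C^N$.
The last theorem shows that one curve nevertheless serves all starting
vectors, and it identifies the class~\eqref{class}.

\begin{theorem}\label{thm4}
Let $\Mc\in\C^{N\times N}$ be arbitrary, and let $\hat d_k$ be the maximum of
$\dim S_k(r)$ over all $r\in\C^N$.
\begin{enumerate}
\item[\rm(a)] Let $\beta\geq0$ be an integer with $\hat d_N\geq4\beta+2$.
Then $\hat d_k\leq k+\beta$ for all $k$ if, and only if, there are $\phi_1$
of degree $D\leq\beta$ and $F_1$ with the following property: for every
$r\in\C^N$, relation~\eqref{type} holds with $\rho=1$, $\Ic=\Ic(r)$, and a
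subspace $Z=Z_r$ of dimension at most $\beta-D$.
\item[\rm(b)] Let $\hat d_N\geq2l+2$.
Then $\hat d_k\leq k+l-1$ for all $k$ if, and only if, $\Mc$ has the
form~\eqref{class}.
\end{enumerate}
\end{theorem}

\section{Proofs.}\label{sec-proofs}

We prove the four theorems in the order in which they were stated.

\subsection{Proof of Theorem~\ref{thm1}.}

Right multiplication by $\Uc$ preserves all asserted properties of
the $U^{(i)}$, and so we may take $\Vc=\Vc_0$.
As the first $\beta$ columns of $W$, we choose a basis of $Z$ and the $mD$
vectors $F_p\Mc^ux_s$ with $u<D_p$.
Then, for each column $\Mc^ux_s$ of $\Vc_0$ in turn, we append the $\rho$
vectors $F_p\Mc^{u+D_p}x_s$, $p=1,\ldots,\rho$.

Let $\Mc^ux_s$ be the $n$-th column of $\Vc_0$.
By~\eqref{type}, its $i$-th block is the sum of a vector in $Z$ and
\begin{equation}\label{blk}
\sum_{p=1}^\rho\sum_{w=0}^{D_p}(e_i^T\phi_{pw})\,F_p\Mc^{u+w}x_s .
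\end{equation}
If $u+w<D_p$, then $F_p\Mc^{u+w}x_s$ is one of the first $\beta$ columns
of $W$.
Otherwise it was appended for the column $\Mc^{u+w-D_p}x_s$, which is among
the first $n$ columns of $\Vc_0$.
This gives~\eqref{rep} with the stated zero pattern.
The choice $k_1=\cdots=k_m=k$ yields~\eqref{upper}.

Under the additional assumptions, the first $\beta$ columns of $W$ are zero.
We delete them, together with the first $\beta$ rows of each $U^{(i)}$.
By~\eqref{blk}, the resulting $U^{(i)}$ is upper triangular, and all its
diagonal entries equal $e_i^T\phi_{1D}$.
\qed

\subsection{Polynomial relations.}

For a polynomial row $a(z)=\sum_u\alpha_uz^u$, $\alpha_u\in\C^{1\times l}$,
we set
\[
T_a:=\sum_u(\alpha_u\otimes I_{n_0})\,\Mc^u\in\C^{n_0\times N}.
\]
For $A\in\C[z]^{m\times l}$ with rows $a_1,\ldots,a_m$, we set
$\pr{A}{X}:=\sum_sT_{a_s}x_s$.
For all $q\in\C[z]$ and $Q\in\C^{m\times m}$, we then have
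\begin{equation}\label{rules}
T_{qa}=T_a\,q(\Mc),\qquad \pr{qA}{X}=\pr{A}{q(\Mc)X},\qquad
\pr{QA}{X}=\pr{A}{XQ}.
\end{equation}
Let $\Pi_k$ be the space of all $A\in\C[z]^{m\times l}$ of degree less
than $k$, and let
\[
\Nc_k(X):=\{A\in\Pi_k:\pr{A}{X}=0\}.
\]
Since $S_k(X)=\pr{\Pi_k}{X}$, we have
\begin{equation}\label{null}
\dim\Nc_k(X)=lmk-\dim S_k(X).
\end{equation}
Finally, $\Fc_k(X)\subseteq\C(z)^{m\times l}$ denotes the span of $\Nc_k(X)$
over $\C(z)$.

We call $X\in\Xc$ \emph{regular} if $\Ic(X)=\Ic$ and $\dim S_k(X)=d_k$ for
all $k$.
These are finitely many conditions, each of which says that a matrix
depending linearly on $X$ has its maximal rank.
Hence the regular blocks form an open dense subset of $\Xc$, which is
invariant under nonzero scaling.
If $X$ is regular, then so are
\begin{equation}\label{shift}
(\Mc-\xi I)X\quad\text{and}\quad(\Mc-\xi I)^{-1}X
\qquad\text{for all sufficiently large }|\xi|,
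\end{equation}
because they are nonzero multiples of the blocks
$(I-\xi^{-1}\Mc)^{\pm1}X\in\Xc$, which tend to $X$.

\begin{lemma}\label{lem-rank}
If $X$ is regular and $k\geq1$, then $\Fc_k(X)$ has dimension $lm-\delta_k$
over $\C(z)$.
\end{lemma}

\begin{proof}
For all but finitely many $\xi$, this dimension is the rank of the evaluation
map $A\mapsto A(\xi)$ on $\Nc_k(X)$.
By~\eqref{rules}, the kernel of that map is
$(z-\xi)\,\Nc_{k-1}((\Mc-\xi I)X)$.
For large $|\xi|$, it follows from~\eqref{null} and~\eqref{shift} that the
rank is $(lmk-d_k)-(lm(k-1)-d_{k-1})=lm-\delta_k$.
\end{proof}

The next lemma is due to Flanders~\cite{Fla62}; see
also~\cite[Lemma 3.1]{Seg13}.
We include its short proof.

\begin{lemma}\label{lem-fla}
Let $X$ maximize $\dim S_k(X)$ over a linear space
$\Yc\subseteq\C^{N\times m}$.
Then $\pr{A}{Y}\in S_k(X)$ for all $A\in\Nc_k(X)$ and $Y\in\Yc$.
\end{lemma}

\begin{proof}
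Choose $B_i\in\Pi_k$ such that the $\pr{B_i}{X}$ form a basis of $S_k(X)$.
For $\varepsilon\neq0$, the vectors $\pr{B_i}{X+\varepsilon Y}$ and
$\pr{A}{Y}=\varepsilon^{-1}\pr{A}{X+\varepsilon Y}$ all lie in
$S_k(X+\varepsilon Y)$, and so they are linearly dependent.
They remain dependent in the limit $\varepsilon\to0$.
\end{proof}

We also need the following facts about minimal bases and their duals, which
we quote from Forney~\cite{For75}.

\begin{lemma}\label{lem-for}
Let $\Gc\subseteq\C(z)^{1\times l}$ be a subspace of dimension $l-\rho$.
There exist a polynomial basis $g_1,\ldots,g_{l-\rho}$ of $\Gc$ and a matrix
$\Phi=\Mat{\phi_1&\cdots&\phi_\rho}\in\C[z]^{l\times\rho}$ with these
properties.
\begin{enumerate}
\item[\rm(i)] Every polynomial row $a\in\Gc$ equals $\sum_iq_ig_i$ with
$q_i\in\C[z]$, and $\deg a=\max_i(\deg q_i+\deg g_i)$.
\item[\rm(ii)] $\Gc=\{a:a\Phi=0\}$, and $\Phi$ has a polynomial left inverse.
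\item[\rm(iii)] $\sum_i\deg g_i=\sum_p\deg\phi_p$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm2}.}\label{ssec-thm2}

Part (a) follows from Lemma~\ref{lem-rank}, since
$\Fc_k(X)\subseteq\Fc_{k+1}(X)$.

For part (b), let $\delta_j=\delta_{j+1}$.
By Lemma~\ref{lem-rank}, for every regular $Y$ we have
\[
\Fc(Y):=\Fc_j(Y)=\Fc_{j+1}(Y),\qquad \dim\Fc(Y)=lm-\delta_j.
\]
We fix a regular $X$, write $\Fc:=\Fc(X)$, and proceed in four steps.

\medskip\noindent\emph{Step 1: Invariance under shifts.}
Let $Y$ and $Y'=(\Mc-\xi I)Y$ be regular.
By~\eqref{rules}, $(z-\xi)\Nc_j(Y')\subseteq\Nc_{j+1}(Y)$.
Hence $\Fc(Y')\subseteq\Fc(Y)$, and since the dimensions agree,
\begin{equation}\label{inv}
\Fc(Y')=\Fc(Y).
\end{equation}

\medskip\noindent\emph{Step 2: Decoupling of the rows.}
Let $A\in\Nc_j(X)$ and $Q\in\C^{m\times m}$.
We claim that $QA\in\Fc$.
For large $|\xi|$, the block $Y=(\Mc-\xi I)^{-1}X$ is regular, and
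$\Fc(Y)=\Fc$ by~\eqref{inv}.
Lemma~\ref{lem-fla} shows that $\pr{QA}{Y}=\pr{A}{YQ}\in S_j(X)$.
Thus there is a $B\in\Pi_j$, depending on $\xi$, such that
\[
\pr{QA}{Y}=\pr{B}{X}=\pr{(z-\xi)B}{Y}.
\]
Consequently,
\begin{equation}\label{qa}
QA-(z-\xi)B\in\Nc_{j+1}(Y)\subseteq\Fc.
\end{equation}
Let $\Psi\in\C[z]^{m\times l}$ satisfy $\trace(\Psi^TA')=0$ for all
$A'\in\Fc$.
By~\eqref{qa}, the polynomial $\trace(\Psi^TQA)$ vanishes at every $\xi$ of
large modulus, and so it is zero.
Such matrices $\Psi$ span the annihilator of $\Fc$, and the claim follows.

Hence $Q\Fc\subseteq\Fc$ for all $Q$.
Taking $Q=e_se_{s'}^T$, we see that $\Fc$ consists of all matrices whose rows
lie in $\Gc$, where $\Gc\subseteq\C(z)^{1\times l}$ is the span of the rows
of the elements of $\Nc_j(X)$.
Write $\dim\Gc=l-\rho$.
Then $lm-\delta_j=m(l-\rho)$, that is, $\delta_j=m\rho$.

\medskip\noindent\emph{Step 3: Construction of $Z$.}
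Apply Lemma~\ref{lem-for} to $\Gc$, and set $D:=\sum_i\deg g_i$.
Since $\Gc$ is spanned by rows of degree at most $j-1$, property~(i) implies
that $\deg g_i\leq j-1$ for all $i$.
By (i) again, the complex vector space $G_k:=\Fc\cap\Pi_k$ has dimension
\[
\dim G_k=m\bigl((l-\rho)k-D\bigr),\qquad k\geq j-1.
\]
Let $Y$ be regular with $\Fc(Y)=\Fc$, and let $k\in\{j-1,j,j+1\}$.
Then $\Nc_k(Y)\subseteq G_k$, and~\eqref{null} gives
\begin{equation}\label{tau}
\dim\pr{G_k}{Y}=\dim G_k-\dim\Nc_k(Y)=d_k-m(\rho k+D)=:\tau.
\end{equation}
The number $\tau$ is the same for all three values of $k$, because
$\delta_j=\delta_{j+1}=m\rho$.
The three subspaces are nested, and so
\begin{equation}\label{zy}
Z(Y):=\pr{G_{j-1}}{Y}=\pr{G_j}{Y}=\pr{G_{j+1}}{Y}.
\end{equation}

Using~\eqref{shift}, we choose successively regular blocks $X_0=X$ and
$X_u=(\Mc-\xi_uI)X_{u-1}$, $u=1,2,\ldots$.
By~\eqref{inv}, $\Fc(X_u)=\Fc$ for all $u$, and~\eqref{zy} yields
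\[
Z(X_u)=\pr{(z-\xi_u)G_j}{X_{u-1}}\subseteq\pr{G_{j+1}}{X_{u-1}}=Z(X_{u-1}).
\]
Thus all $Z(X_u)$ lie in $Z:=Z(X)$.
Each $\Mc^uX$ is a linear combination of $X_0,\ldots,X_u$, and therefore
$\pr{G_j}{\Mc^uX}\subseteq Z$ for all $u$.
In particular, the elements $e_sg_i\in G_j$ give $T_{g_i}\Mc^ux_s\in Z$ for
all $i$, $u$, and $s$.
The vectors $\Mc^ux_s$ span $\Ic$.
With (i) and~\eqref{rules}, we conclude that
\begin{equation}\label{inz}
T_a\,\Ic\subseteq Z\qquad\text{for all polynomial rows } a\in\Gc.
\end{equation}

\medskip\noindent\emph{Step 4: Construction of the $F_p$.}
Let $H$ be a polynomial left inverse of $\Phi$, with rows
$h_1,\ldots,h_\rho$, and set $F_p:=T_{h_p}$.
(For $\rho=0$, we read $\Phi H=0$.)
Since $(I_l-\Phi H)\Phi=0$, the $i$-th row $a$ of $I_l-\Phi H$ lies in $\Gc$.
By~\eqref{rules},
\[
T_av=(e_i^T\otimes I_{n_0})\,v
-\sum_{p=1}^\rho\sum_{u=0}^{D_p}(e_i^T\phi_{pu})\,F_p\Mc^uv.
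\]
This is the $i$-th block of the vector in~\eqref{type}, and by~\eqref{inz} it
lies in $Z$ for all $v\in\Ic$.
By (iii), the degrees of the $\phi_p$ add up to $D$.
Hence $(\Mc,\Rc)$ is of type $(\rho,D,\tau)$, and~\eqref{tau} completes the
proof of (b).

\medskip
It remains to prove (c).
By~\eqref{upper}, it suffices to find one type that attains $d_k$.
If $\delta_k=lm$, then $d_k=lmk$ by (a), and the type $(l,0,0)$ does so.
If $\delta_k=\delta_{k+1}$ or $\delta_{k+1}=\delta_{k+2}$, then (b) provides
such a type.
One of these two equalities holds whenever $\delta_k\leq1$.
An exceptional $k$ thus satisfies $2\leq\delta_k\leq lm-1$ and
$\delta_{k+1}<\delta_k$.
By (a), each value of $\delta_k$ belongs to at most one such $k$, and so
there are at most $lm-2$ exceptions.
\qed

\subsection{Proof of Theorem~\ref{thm3}.}

By~\eqref{upper}, (iii) implies (i), and (i) contains (ii).
Assume (ii), and set $j:=\beta+1$.
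By Theorem~\ref{thm2}(a), $j\delta_j\leq d_j<(m+1)j$, and so
$\delta_j\leq m$.

Suppose that $\delta_{j+1}<m$.
By Theorem~\ref{thm2}(b), a repeated increment is a multiple of $m$.
Hence the positive numbers among $\delta_{j+1},\delta_{j+2},\ldots$ are
distinct and less than $m$.
It follows that
\[
d_\infty\leq d_j+\tfrac12m(m-1)\leq(m+1)\beta+\tfrac12m(m+1),
\]
which contradicts~\eqref{thr}.
Therefore $\delta_j=\delta_{j+1}=m$, and Theorem~\ref{thm2}(b) gives a type
$(1,D,\tau)$ with $mD+\tau=d_j-mj\leq\beta$.
\qed

\subsection{Proof of Theorem~\ref{thm4}.}\label{ssec-thm4}

Let $\Omega$ be the open dense set of all $r\in\C^N$ with
$\dim S_k(r)=\hat d_k$ for all $k$.
For $r\in\Omega$, the pair $(\Mc,r)$ has $d_k=\hat d_k$, and $r$ is regular
for this pair.
We write $\delta_k$ for the increments of $\hat d_k$, and we first show:
\begin{equation}\label{const}
\text{if }\delta_j=\delta_{j+\hat d_j},\text{ then }\Fc_j(r)
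\text{ is the same for all } r\in\Omega.
\end{equation}
Let $r,r'\in\Omega$ and $a\in\Nc_j(r)$.
By Lemma~\ref{lem-fla} with $\Yc=\C^N$, the range of $T_a$ lies in $S_j(r)$.
Hence the vectors $T_a\Mc^ur'$, $0\leq u\leq\hat d_j$, are linearly
dependent, and so $qa\in\Nc_{j+\hat d_j}(r')$ for a nonzero polynomial $q$.
By Lemma~\ref{lem-rank}, $a\in\Fc_{j+\hat d_j}(r')=\Fc_j(r')$.
Interchanging $r$ and $r'$ completes the proof of~\eqref{const}.

\medskip\noindent\emph{Part (a).}
Sufficiency follows from~\eqref{upper}.
Conversely, let $\hat d_k\leq k+\beta$ for all $k$, and set $j:=\beta+1$.
Then $\hat d_j\leq2\beta+1$, and so $\delta_j\leq1$.
Moreover, $\delta_{3\beta+2}\geq1$, since otherwise
$\hat d_N=\hat d_{3\beta+1}\leq4\beta+1$.
Thus $\delta_k=1$ for $j\leq k\leq3\beta+2$, and by~\eqref{const} the space
$\Gc=\Fc_j(r)$ does not depend on $r\in\Omega$.
We can therefore use the same $g_i$, $D$, $\phi_1$, and $F_1$ in
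Subsection~\ref{ssec-thm2} for all $r\in\Omega$.

For any $r\in\C^N$, let $Z_r$ be the span of the vectors $T_{g_i}\Mc^ur$,
$1\leq i<l$, $0\leq u<N$.
For $r\in\Omega$, relations~\eqref{tau} and~\eqref{inz} give
$\dim Z_r\leq\beta-D$.
This rank bound extends to all $r$ by continuity.
Since~\eqref{inz} holds with $\Ic(r)$ and $Z_r$, Step~4 yields~\eqref{type}.

\medskip\noindent\emph{Part (b).}
If $\Mc$ has the form~\eqref{class}, then $S_k(r)$ lies in the span of
$S_1(r)$ and the $k-1$ vectors $M\Mc^ur$, $0\leq u\leq k-2$.
This gives the bound.

Conversely, assume the bound.
Since $n_0\geq\hat d_N\geq2l+2$, we have $\hat d_1=l$ and $\delta_2\leq1$.
Also $\delta_{l+3}\geq1$, since otherwise $\hat d_N\leq2l+1$.
Hence $\hat d_2=l+1$, and~\eqref{const} applies with $j=2$.
Fix $r\in\Omega$ and $a\in\Nc_2(r)$.
For $r'\in\Omega$, relation~\eqref{zy} gives $T_ar'\in S_1(r')$, and
Lemma~\ref{lem-fla} gives $T_ar'\in S_2(r)$.
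For generic $r'$, these two subspaces meet only in zero, because their
dimensions add up to $2l+1\leq n_0$.
Thus $T_a=0$.

The space $\Nc_2(r)$ has dimension $l-1$ and contains no nonzero constant
row.
A basis of it therefore forms a pencil $zA_1-A_0$ with $\rank A_1=l-1$, and
\begin{equation}\label{pencil}
(A_1\otimes I_{n_0})\,\Mc=A_0\otimes I_{n_0}.
\end{equation}
Choose $\Sigma$ with $A_1\Sigma=A_0$, and let $c$ span the kernel of $A_1$.
Then the columns of $\Mc-\Sigma\otimes I_{n_0}$ lie in $c\otimes\C^{n_0}$,
which is~\eqref{class}.
\qed

\section{Matrices arising in standard first-order formulations.}
\label{sec-old}

In this section, we place the known classes of matrices within the framework
of Section~\ref{sec-main}.

\subsection{Higher-order systems.}

Let $\Mc$ be given by~\eqref{class} with $c\neq0$, and let $\Rc=c\otimes R$.
We use the classical controller form of $(\Sigma,c)$.
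Let $\chi(z)=z^{D+1}+\sum_{u=0}^D\chi_uz^u$ be the monic polynomial of least
degree with $\chi(\Sigma)c=0$, so that $D<l$.
Set
\[
\phi_D:=c,\qquad \phi_{u-1}:=\Sigma\phi_u+\chi_uc,\quad u=D,\ldots,0.
\]
Then $\phi_{-1}=0$, and $\phi_0,\ldots,\phi_D$ are linearly independent.
For a vector $v=\sum_{u=0}^D\phi_u\otimes y_u$, we obtain
\[
\Mc v=\sum_{u=1}^D\phi_{u-1}\otimes y_u
+\phi_D\otimes\Bigl(Mv-\sum_{u=0}^D\chi_uy_u\Bigr).
\]
Hence these vectors form an invariant subspace, which contains $\Ic$.
If $F_1$ is any matrix that maps each such $v$ to $y_0$, then
$y_u=F_1\Mc^uv$ for $0\leq u\leq D$.
Thus $(\Mc,\Rc)$ is of type $(1,D,0)$, the curve has leading coefficient $c$,
and $F_1\Mc^u\Rc=0$ for $u<D$.

Theorem~\ref{thm1} now gives the result for Case~I of~\cite{Fre05}.
It also covers zero entries of $c$, and hence the expansion point $s_0=0$
that is excluded there.
Only the nonsingularity of the corresponding $U^{(i)}$ is lost.

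The shift-and-invert matrices of the pencils in~\cite{VanMM15}
satisfy~\eqref{pencil} with $\rank A_1=l-1$.
They are therefore of the form~\eqref{class} as well.

\subsection{Integro-differential-algebraic equations.}

Case~II of~\cite{Fre05} concerns matrices
\[
\Mc=CM+\diag(\sigma_1I_{n_1},\ldots,\sigma_lI_{n_l}),\qquad \Rc=CR,
\]
where $C$ has the block rows $C^{(i)}\in\C^{n_i\times n_0}$.
Set $\hat C:=\diag(C^{(1)},\ldots,C^{(l)})$, $c:=\Mat{1&\cdots&1}^T$, and
\[
\hat\Mc:=(c\otimes I_{n_0})\,M\hat C
+\diag(\sigma_1,\ldots,\sigma_l)\otimes I_{n_0}.
\]
Then $\Mc\hat C=\hat C\hat\Mc$ and $\Rc=\hat C(c\otimes R)$.
We apply the preceding subsection to $\hat\Mc$ and $c\otimes R$, with the
same $k_s$ and $\Uc$, and multiply by $\hat C$.
This gives Freund's representation, with blocks $C^{(i)}WU^{(i)}$.
We claim no converse for this weighted representation.

\section{Matrices arising from other state variables.}\label{sec-new}

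In this section, we show that curves of every degree $D\geq l-1$ occur.

\subsection{Equivalent first-order formulations.}

Consider the system
\[
x^{(l)}+P_{l-1}x^{(l-1)}+\cdots+P_0x=0,\qquad P_i\in\C^{n_0\times n_0}.
\]
Let $\Cc$ be its block companion matrix for the state
$(x,x',\ldots,x^{(l-1)})$, and let $E:=e_1^T\otimes I_{n_0}$.
Let $\phi(z)=\sum_u\phi_uz^u\in\C[z]^l$ have degree $D$, with entries that
are linearly independent over $\C$ and have no common zero.
Such vectors exist for every $D\geq l-1$.
As the new state, we take $\sum_u\phi_u\otimes x^{(u)}$.
The corresponding change of variables is
\[
\Tc:=\sum_{u=0}^D\phi_u\otimes E\,\Cc^u.
\]

The matrix $\Tc$ is nonsingular for generic $P_0,\ldots,P_{l-1}$.
To see this, choose $\lambda_1,\ldots,\lambda_l$ such that the
$\phi(\lambda_i)$ are linearly independent, and take the system
$\prod_i(d/dt-\lambda_i)\,x=0$.
The range of $\Tc$ then contains $\phi(\lambda_i)\otimes\C^{n_0}$ for
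all $i$, and so $\det\Tc$ does not vanish identically.
Simplicity of the eigenvalues of $\Cc$ is also generic.

For nonsingular $\Tc$, we set $\Mc:=\Tc\Cc\Tc^{-1}$ and $F:=E\Tc^{-1}$.
Then
\begin{equation}\label{id}
\sum_{u=0}^D\phi_u\otimes F\Mc^u=I_N,\qquad \rank F=n_0.
\end{equation}
For example, let $l=2$ and $\phi(z)=\Mat{1&z^2}^T$, so that the state
consists of position and acceleration.
If $P_1$ is nonsingular, then
\[
\Mc=\Mat{-P_1^{-1}P_0&-P_1^{-1}\\[2pt]
P_0P_1^{-1}P_0&P_0P_1^{-1}-P_1}.
\]
In general, all four blocks are full.
Nevertheless, $\dim S_k(r)\leq k+2$ for all $r$.

\subsection{Structure of the matrix $\Mc$.}

For large $n_0$, these matrices are not low-rank modifications of matrices of
the form~\eqref{class} when $D\geq l$.

\begin{proposition}\label{prop}
Assume that $\Tc$ is nonsingular and that $\Cc$ has simple eigenvalues.
\begin{enumerate}
\item[\rm(a)] We have $\dim S_k(r)\leq k+D$ for all $r$ and $k$.
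If $n_0\geq2D$, then $D$ cannot be replaced by a smaller constant.
\item[\rm(b)] If $D\geq l$, then $\rank(\Mc-\Mc_0)\geq n_0-D-1$ for every
matrix $\Mc_0$ of the form~\eqref{class}.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{id}, $T_a=F\cdot(a\phi)(\Mc)$ for every polynomial row $a$.
Since the eigenvalues of $\Mc$ are simple,
\begin{equation}\label{rk}
\rank T_a\geq n_0-D-\deg a\qquad\text{whenever } a\phi\neq0.
\end{equation}
Moreover, as the entries of $\phi$ have no common zero, $\phi$ is not a
rational multiple of any polynomial vector of degree less than $D$.

(a) The bound follows from~\eqref{id} and~\eqref{upper}.
Suppose that it also holds with $D-1$, and that $n_0\geq2D$.
We apply Theorem~\ref{thm3} with $\beta=D-1$ to a vector $r$ with
$\Ic(r)=\C^N$.
This gives~\eqref{type} on $\C^N$ with one curve $\psi$ and a subspace $Z$
such that $\deg\psi+\dim Z\leq D-1$.
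Some row $a=(e_i^T\psi)e_{i'}^T-(e_{i'}^T\psi)e_i^T$ satisfies $a\phi\neq0$.
Since $a\psi=0$, relation~\eqref{type}, applied to the vectors $\Mc^uv$,
shows that the range of $T_a$ lies in $Z$.
By~\eqref{rk}, $n_0\leq D+\deg\psi+\dim Z\leq2D-1$, a contradiction.

(b) Let $c$ and $\Sigma$ belong to $\Mc_0$, where we may assume that
$c\neq0$.
The vector $\operatorname{adj}(zI-\Sigma)\,c$ has degree $l-1<D$.
Hence $(zI-\Sigma)\phi$ is not a rational multiple of $c$, and there is a
constant row $b$ with $bc=0$ such that $a:=b(zI-\Sigma)$ satisfies
$a\phi\neq0$.
Now $T_a=(b\otimes I_{n_0})(\Mc-\Mc_0)$, and~\eqref{rk} gives the claim.
\end{proof}

\section{Concluding remarks.}\label{sec-end}

The factorization~\eqref{rep} extends from the class~\eqref{class} to all
pairs that satisfy a relation~\eqref{type}.
Apart from at most $lm-2$ values of $k$, these relations account exactly for
the worst-case number of columns of $W$.
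The proof is constructive: if $\delta_j=\delta_{j+1}$, then the curves, the
subspace $Z$, and the polynomial rows that define the $F_p$ are determined by
the blocks $X,\Mc X,\ldots,\Mc^jX$ for one generic $X\in\Xc$.
All dimensions in this paper are exact ranks.
We have not treated numerical ranks, or the stability of algorithms for the
matrices of Section~\ref{sec-new}.

\section*{Appendix A.}

This appendix shows that Theorem~\ref{thm3} needs both the maximum over $\Xc$
and the threshold~\eqref{thr}.
Let $l=2$, $m=1$, and $\Mc=\diag(\Lambda,2\Lambda)$, where
$\Lambda=\diag(\lambda_1,\ldots,\lambda_{n_0})$ and the $2n_0$ numbers
$\lambda_i$, $2\lambda_i$ are distinct.
Let $\Rc$ be the vector of all ones, so that $\Ic=\C^N$.

We claim that every type $(1,D,\tau)$ of this pair satisfies
$D+\tau\geq n_0$.
We may assume that $\tau<n_0$.
At least $n_0-\tau$ unit vectors $e_i\in\C^{n_0}$ lie outside $Z$.
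For each of them, \eqref{eig} forces $\phi_1(\lambda_i)$ to be a nonzero
multiple of $\Mat{1&0}^T$, and $\phi_1(2\lambda_i)$ to be a nonzero multiple
of $\Mat{0&1}^T$.
The second entry of $\phi_1$ is thus a nonzero polynomial with at least
$n_0-\tau$ zeros, and the claim follows.

The two blocks of $\Mc^u\Rc$ are parallel, and so $\dim S_k(\Rc)\leq k$ for
all $k$.
Hence slow growth for one special starting vector does not imply (iii),
however large $n_0$ is.
A similar effect of special starting vectors is known for Sylvester
operators; see, e.g., \cite{SatFSZ26}.

Now take $n_0=2\beta+1$.
Then $d_\infty=2\beta+1$ and $d_k\leq\min\{2k,2\beta+1\}\leq k+\beta$.
Thus (i) holds, while (iii) fails by the claim.

\section*{Appendix B.}

This appendix gives an exception to~\eqref{minmax}, based on the classical
example of skew-symmetric matrices.
Let $l=n_0=3$ and $m=1$, and identify $v\in\C^9$ with the $3\times3$ matrix
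whose columns are the blocks of $v$.
Let $\Mc$ have simple eigenvalues and three eigenvectors that form a basis of
the skew-symmetric matrices, and let $\Rc$ be the sum of these three vectors.
Then $\Ic$ is the space of skew-symmetric matrices, and $d_1=2$.

Suppose that the pair has a type with $\rho+D+\tau\leq2$.
The constant rows $a$ that annihilate all $\rho+D$ coefficients $\phi_{pu}$
form a space of dimension at least $3-\rho-D\geq\tau+1$.
By~\eqref{type}, each of them satisfies $va^T\in Z$ for all $v\in\Ic$.
For $a\neq0$, the vectors $va^T$ fill the plane $\{w:aw=0\}$, and so
$\tau\geq2$.
But then every row $a$ qualifies, and $Z=\C^3$, which contradicts
$\tau\leq2$.
Hence the minimum in~\eqref{minmax} equals $3$ for $k=1$.

\end{document}
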